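# The Least Violation Rate of P-Time Event Graphs with Rational Bounds Is Rational but Not Exactly Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A P-time event graph (P-TEG) that admits a consistent $d$-periodic trajectory also admits a consistent 1-periodic one. We ask whether 1-periodic trajectories remain the best choice when the upper bounds cannot all be met and the number of violations per round is to be minimized. Lower bounds are enforced, late tokens stay in the net, and the period is free. For live P-TEGs with rational bounds and at most one initial token per place, we prove that the least violation rate is always rational and can be approximated to any precision. Nevertheless, no algorithm computes it exactly, and it is undecidable whether some $d$-periodic trajectory outperforms all 1-periodic ones. The boundary lies in the number of strongly connected components of the net: the latter problem is PSPACE-complete for at most two components and undecidable for three.

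## I. Introduction

P-time event graphs (P-TEGs) model cyclic processes in which every operation has a minimum and a maximum duration. A token that exceeds its maximum sojourn time typically represents a spoiled part, such as one left too long in an electroplating tank. A trajectory in which this never happens is called *consistent*.

Consistent trajectories are well understood. Zorzenon, Komenda and Raisch [1] proved that a consistent $d$-periodic trajectory of a given period exists if and only if a 1-periodic one does. Lee and Park [2] and Munier Kordon [3] characterized consistency through trajectories in which each transition fires at regular intervals, and Zorzenon and Raisch [4] gave a strongly polynomial test. The work closest to ours is that of Zorzenon, Balun and Raisch [5]. They decide in polynomial time whether the first violation can be postponed arbitrarily (*weak consistency*) and, if it cannot, compute how long it can be postponed.

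These results stop at the first violation, whereas a plant usually keeps running after spoiling a part. It is therefore natural to ask *how rare violations can be made, and whether $d$ remains irrelevant for this purpose*. To our knowledge, this question has not been studied.

We keep the lower bounds as hard constraints and let late tokens continue through the net. Let $\rho$ be the infimum of the long-run number of late tokens per round, where a round consists of one firing of each transition. Let $\rho_d$ be the minimum over $d$-periodic trajectories of any period. The theorem of [1] gives $\rho_d=0\Leftrightarrow\rho_1=0$, and the algorithm of [5] decides whether $\rho=0$. For live P-TEGs with rational bounds and at most one initial token per place, we prove the following.

1. The number $\rho$ is rational, and a single periodic pattern of violations realizes it on every finite horizon (Theorem III.1). This holds although the net may have infinitely many reachable markings.
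2. With at most two strongly connected components, $\rho$ is computable in polynomial space. Deciding whether $\rho<\rho_1$ is then PSPACE-complete (Theorems IV.1 and V.3).
3. With three components and 54 transitions (parallel places being allowed), it is undecidable whether $\rho<\rho_1$. No computable function bounds the denominator of $\rho$, or the first $d$ that improves on $d=1$ (Theorem V.4).

Several of our tools are borrowed. The first result combines the invariant measures of ergodic optimization [6] with the principle that countable compact systems contain periodic points (see [7] for tilings). In the second, the strongly connected case is close to optimal scheduling in priced timed automata [8], and the case of two components uses the hill-cutting technique for one-counter automata [9]. The third is a reduction from a problem of Conway [10]. Undecidability is classical for general time Petri nets [11], where conflicts between transitions provide zero tests. Event graphs have no conflicts, so here all the logic has to come from the count of violations.

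Section II defines the problem. Rationality is proved in Section III, and nets with at most two components are treated in Section IV. Section V contains the hardness results and an example, and Section VI concludes.

### Notation

We write $\mathbb N=\{1,2,\dots\}$ and $\bar{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$. The symbol $\mathbf 1[\cdot]$ equals 1 if the enclosed statement is true and 0 otherwise. All operations are those of standard algebra, and input numbers are written in binary.

## II. P-time event graphs with late tokens

### A. General description

**Definition II.1.** A *P-TEG* consists of transitions $t_1,\dots,t_n$ and finitely many places. Each place $p$ has one upstream transition $t_j$, one downstream transition $t_i$, an initial marking $m_p$, and a window $[\tau_p^-,\tau_p^+]$. Here $0\le\tau_p^-\le\tau_p^+\le\infty$ and $\tau^-_p$ is finite.

As in [1], we take $m_p\in\{0,1\}$, and call $p$ *marked* if $m_p=1$. Parallel places are allowed (see Remark 3). We assume throughout that the net is *live*, i.e., every circuit contains a marked place.

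A *component* is a strongly connected component of the directed graph whose nodes are the transitions and whose arcs are the places. We denote by $q$ the number of places with $\tau_p^+<\infty$, and by $W$ the largest finite bound.

**Definition II.2.** A *run* is a non-decreasing sequence $x(0),x(1),\dots\in\mathbb R^n$ such that, for every place $p$ from $t_j$ to $t_i$ and every $k$,
$$s_p(k):=x_i(k+m_p)-x_j(k)\ \ge\ \tau_p^-.$$
The *late set* of round $k$ is $S(k)=\{p\mid s_p(k)>\tau_p^+\}$, and its *cost* is $c(k)=|S(k)|$.

A *run of length $K$* is a sequence $x(0),\dots,x(K)$ satisfying those constraints that involve only these vectors. Its rounds are $0,\dots,K-1$.

A run is *$d$-periodic* with period $\lambda\ge0$ if $x_i(k+d)=x_i(k)+d\lambda$ for all $i,k$. Consistent trajectories are the runs with $c\equiv0$. By liveness, 1-periodic runs exist for all large $\lambda$.

**Remark 1.** Rational bounds can be made integer by changing the time unit. Rounding down preserves every inequality $u-v\ge a$ with $a\in\mathbb Z$. Hence, for integer bounds, $\lfloor x\rfloor$ is a run whenever $x$ is, and its late sets are contained in those of $x$.

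### B. Violation rates

The *rate* of a run is $\liminf_{K\to\infty}\frac1K\sum_{k<K}c(k)$. The *least violation rate* $\rho$ is the infimum of the rates of all runs, and $\rho_d$ is the minimum rate of a $d$-periodic run. Let $f(K)$ be the minimum total cost of a run of length $K$.

**Proposition II.1.** *For all $d\in\mathbb N$,*
$$\frac{f(d)}d\le\rho\le\rho_d\le\frac{f(d)+q}d.\tag{1}$$
*For integer bounds, there is an integer $d$-periodic run with positive period and rate at most $(f(d)+q)/d$.*

*Proof.* Any $d$ consecutive rounds cost at least $f(d)$, which gives the first inequality. The second is immediate.

For the third, take $x(0),\dots,x(d-1)$ from an optimal run of length $d$. For integer bounds, choose it integer by Remark 1. Set $x_i(k+d)=x_i(k)+L$ for a large integer $L$. This is a run. Its rounds $0,\dots,d-2$ keep their costs, and round $d-1$ costs at most $q$. ∎

Thus $\rho=\lim_d f(d)/d=\inf_d\rho_d$. In particular, $\rho<\rho_1$ if and only if $\rho_d<\rho_1$ for some $d$. Also, $\rho=0$ if and only if $f\equiv0$, which is weak consistency.

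**Remark 2.** For rational bounds, $f(d)$ and $\rho_d$ are computable: try each of the $2^{qd}$ sets of upper-bound constraints to discard, and test the remaining linear inequalities for feasibility. For $d=1$ this takes polynomial space. By (1), taking $d\ge q/\varepsilon$ approximates $\rho$ within $\varepsilon$.

## III. Rationality of the least violation rate

The value $\rho$ need not be attained by a periodic run. Indeed, [5] exhibits a P-TEG that is weakly consistent but not consistent, so that $\rho=0<\rho_d$ for all $d$. The next theorem shows that the *violations* can nevertheless be chosen periodically.

**Theorem III.1.** *For every P-TEG with rational bounds, there are $d\in\mathbb N$ and sets of places $S_0,\dots,S_{d-1}$ with*
$$\rho=\frac{|S_0|+\dots+|S_{d-1}|}{d}$$
*such that, for every $K$, some run of length $K$ has $S(k)=S_{k\bmod d}$ for all $k<K$. In particular, $\rho$ is rational.*

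We may assume that the bounds are integers. The *shape* of $y\in\mathbb Z^N$ is the matrix $(y_u-y_v)_{u,v}$. Give $\bar{\mathbb Z}$ the order topology. Let $\mathcal E$ be the closure in $\bar{\mathbb Z}^{2n\times2n}$ of the set of shapes of integer runs $(x(0),x(1))$ of length 1. The space $\mathcal E$ is compact, metrizable and *countable*.

We regard each $e\in\mathcal E$ as an arc of a directed graph. Its *tail* is its upper-left $n\times n$ block, and its *head* is its lower-right block. Let $S(e)$ be the set of places $p$ for which the entry of $e$ corresponding to $s_p(0)$ exceeds $\tau_p^+$. The tail and head maps are continuous, and $S$ is locally constant.

**Lemma III.2.** *For every path $e_0,\dots,e_{K-1}$ in $\mathcal E$, there is a run of length $K$ with $S(k)=S(e_k)$ for all $k<K$.*

*Proof.* Call an integer vector $y$ an *$R$-model* of a matrix $M$ if $y_u-y_v=M_{uv}$ whenever $M_{uv}$ is finite, and $y_u-y_v\ge R$ whenever $M_{uv}=+\infty$.

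Each $e\in\mathcal E$ is a limit of shapes of runs. It therefore has $R$-models for all $R$, and its entries satisfy the lower-bound and monotonicity constraints. For $R>W$, every $R$-model of $e$ is consequently a run of length 1 with late set $S(e)$.

We claim that, *for all $e$ and $R$, there is $R'$ such that every $R'$-model of the tail of $e$ extends to an $R$-model of $e$.*

Since $e$ is a limit of shapes, finiteness of $e_{uv}$ is an equivalence relation on $\{1,\dots,2n\}$. Its classes are totally ordered by placing $u$ above $v$ when $e_{uv}=+\infty$. Fix an $R$-model $y$ of $e$ and put $R'=\max_{u,v\le n}(y_u-y_v)$.

Let $x$ be an $R'$-model of the tail. The numbers $\delta_u=x_u-y_u$, $u\le n$, are constant on classes and non-decreasing along the order. Extend $\delta$ to an integer vector on all $2n$ indices with these two properties. Then $y+\delta$ is an $R$-model of $e$ extending $x$, which proves the claim.

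Now put $R_K=W+1$. For $k=K-1,\dots,0$, choose $R_k>W$ at least as large as the number $R'$ given by the claim for $(e_k,R_{k+1})$. Start from an $R_0$-model $x(0)$ of the tail of $e_0$. Successively extend $x(k)$ to an $R_{k+1}$-model $(x(k),x(k+1))$ of $e_k$. This yields the required run. ∎

*Proof of Theorem III.1.* For a circuit $C$ of $\mathcal E$, let $c(C)$ be the sum of $|S(e)|$ over its $|C|$ arcs. Applying Lemma III.2 to $r$ repetitions of $C$ gives $f(r|C|)\le r\,c(C)$. Hence
$$c(C)\ge\rho\,|C|.\tag{2}$$
By the same lemma, it suffices to find a circuit for which equality holds.

For each $d$, take the integer $d$-periodic run of Proposition II.1. The shapes of $(x(k),x(k+1))$, $0\le k<d$, form a circuit. Let $\mu_d$ be their empirical distribution. Its images under the tail and head maps coincide, and $\int|S|\,\mathrm d\mu_d\to\rho$ by (1).

By compactness, a subsequence of $(\mu_d)$ converges weakly to a probability measure $\mu$ on $\mathcal E$. By continuity, the two images of $\mu$ coincide and $\int|S|\,\mathrm d\mu=\rho$. Since $\mathcal E$ is countable, $\mu$ is a *circulation*: a summable non-negative function on arcs, with equal inflow and outflow at every node.

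Every non-zero circulation has a circuit in its support. To see this, take a supported arc from $u$ to $v$, and let $U$ be the set of nodes reachable from $v$ in the support, including $v$. No flow leaves $U$. Summing the balance equations over $U$, which summability permits, shows that no flow enters $U$. Hence $u\in U$.

Enumerate the countably many elementary circuits. For each in turn, subtract from $\mu$ the largest multiple $w_C$ of its indicator function that leaves a non-negative remainder. By dominated convergence, the final remainder is a circulation. Its support contains no circuit, so it is zero. Therefore
$$\sum_Cw_C|C|=1,\qquad\sum_Cw_C\bigl(c(C)-\rho|C|\bigr)=0.$$
Some $w_C$ is positive, and for this circuit (2) is an equality. ∎

The proof gives no bound on $d$. Theorem V.4 will show that no computable bound exists.

## IV. Nets with at most two components

In this section, we reduce the problem to a minimum-ratio circuit problem in a finite graph.

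**Theorem IV.1.** *For P-TEGs with rational bounds and at most two components, the denominator of $\rho$ has polynomially many bits, and $\rho$ is computable in polynomial space.*

Assume again that the bounds are integers. We may suppose that there are exactly two components $A,B$ and at least one *crossing* place from $A$ to $B$. Otherwise, add an isolated transition, or an unmarked crossing place with window $[0,\infty]$, or both. This leaves $f$ unchanged, because a finite run of $B$ can be delayed as a whole.

### A. A one-counter description

Crossing places may accumulate arbitrarily many tokens. To avoid storing their ages, we simulate $A$ on its own clock, which lags behind the clock of $B$ by $h\ge0$ time units.

A *control state* consists of the following data.

- A vector $\kappa\in\mathbb Z^n$ of firing counts, taken up to a common additive constant, with $\max\kappa-\min\kappa\le n$.
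- For every place $p$ from $t_j$ to $t_i$, a queue of $m_p+\kappa_j-\kappa_i\ge0$ token ages in $\{0,\dots,W+1\}$. Ages saturate at $W+1$.

The number $Q$ of control states has polynomially many bits. The graph $\mathcal G$ has the pairs (control state, $h$) as nodes, and three kinds of arcs.

- A *tick of $A$* requires $h\ge1$. It decrements $h$ and increments the ages in places whose upstream transition is in $A$.
- A *tick of $B$* increments $h$ and the ages in the other places.
- A *firing of $t_i$* increments $\kappa_i$, removes the oldest token of each upstream place, and appends a token of age 0 to each downstream place.

The sojourn time of a removed token is its age, plus $h$ if the place is crossing. A firing is allowed if the required tokens exist, they meet their lower bounds, and $\kappa$ stays in range. Its cost is the number of exceeded upper bounds. Ticks cost nothing.

Let $\mathcal G_\infty$ be the graph on control states obtained by setting $h=\infty$. At nodes with $h>W$, the graphs $\mathcal G$ and $\mathcal G_\infty$ allow the same moves at the same costs.

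Along a circuit of either graph, all transitions fire the same number $d$ of times. If $d>0$, the *ratio* of the circuit is its cost divided by $d$.

**Lemma IV.2.**

*(a) Every circuit of $\mathcal G$ or $\mathcal G_\infty$ with $d>0$ has ratio at least $\rho$.*

*(b) Every integer periodic run with positive period yields a circuit of $\mathcal G$ whose ratio is the rate of the run.*

*Proof.* (a) Repeat the circuit $R$ times. This gives a path of $\mathcal G$, provided that in the case of $\mathcal G_\infty$ we start with $h$ large enough. Number the firings according to $\kappa$, and date each by the clock of its component.

At least $Rd-n$ consecutive numbers are used by all transitions. For tokens both produced and consumed on the path, the tests on ages give the same answers as tests on the true sojourn times. Thus $f(Rd-n-1)$ is at most $R$ times the cost of the circuit. Let $R\to\infty$.

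(b) Extend the run periodically to $k\in\mathbb Z$. Order its firings by time, then by $k$, then by a topological order of the graph of unmarked places. The producer of every token precedes its consumer.

Go through the firings $\varphi$ of $B$ in this order, and treat each as follows.

1. Tick $B$ up to the time of $\varphi$.
2. Execute, in order and with the necessary ticks of $A$, the shortest further batch of firings of $A$ after which all tokens needed by $\varphi$ have been produced.
3. Execute $\varphi$.

The firings in the batch are not later than $\varphi$, so $h\ge0$. Since there is a crossing place, every firing of $A$ is executed. The resulting sequence of moves is periodic and charges each late token once.

It remains to bound $\kappa$. Queue lengths are non-negative, so $\kappa_i-\kappa_j\le\ell$ whenever a path of $\ell$ places leads from $t_j$ to $t_i$. This gives $\kappa_i-\kappa_j\le n-1$, except possibly for $t_i\in A$, $t_j\in B$.

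For such a pair, the difference is largest at the end of a non-empty batch. At that moment, the last firing has produced a token that $\varphi$ is about to consume, so some crossing place holds exactly one token. The counts at its two ends differ by at most 1. Hence $\kappa_i-\kappa_j\le(|A|-1)+1+(|B|-1)=n-1$. ∎

### B. Bounding the counter

*Proof of Theorem IV.1.* Put $H=W+1+Q^2$, and let $\mathcal G_H$ be the restriction of $\mathcal G$ to $h\le H$. Let $r$ be any real lower bound on the circuit ratios of $\mathcal G_H$ and $\mathcal G_\infty$. Subtract $r/n$ from the cost of each firing, so that all circuits of these two graphs have non-negative reduced cost. We show by induction on length that the same holds in $\mathcal G$.

There is nothing to prove if the circuit has $h\le H$ throughout, or $h>W$ throughout. Otherwise, start it at a node with $h\le W$, and fix a position where $h>H$.

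For each of the $Q^2+1$ levels $\ell\in\{W+1,\dots,H\}$, consider the last visit to level $\ell$ before this position and the first visit after it. Two levels $\ell<\ell'$ give the same pair of control states. The ascending and descending segments between the corresponding visits are circuits of $\mathcal G_\infty$.

Delete both segments, and lower $h$ by $\ell'-\ell$ on the part between them. That part remains above $W$, so its moves and costs are unchanged. The result is a shorter circuit of $\mathcal G$, which completes the induction.

Lemma IV.2(b) and Proposition II.1 now give $\rho\ge r$. Together with Lemma IV.2(a), this shows that $\rho$ is the least circuit ratio in the finite graphs $\mathcal G_H$ and $\mathcal G_\infty$. It is attained by an elementary circuit, so its denominator is at most $Q(H+1)$.

A circuit of at most this length and of ratio at most a given fraction can be guessed arc by arc in polynomial space. By Savitch's theorem, the test can be made deterministic in polynomial space. Trying all candidate fractions yields $\rho$. ∎

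## V. Periodic runs and undecidability

We first show how a P-TEG can enforce a system of logical conditions through its costs. We then use this construction in two reductions.

### A. Difference programs

**Definition V.1.** A *difference program* has integer variables $z_v$, whose indices are partitioned into blocks $V_1,\dots,V_s$, and a number $D\in\mathbb N$. It specifies:

- *local conditions*: $|z_v-z_u|\le D$ for all pairs in a common block, and $z_v-z_u\in Z_{uv}$ for some such pairs and given finite sets $Z_{uv}$;
- *order conditions*: $z_u\le z_v$ for some pairs $u\in V_b$, $v\in V_{b+1}$;
- *links*: $z_v(k+1)=z_u(k)$ for some pairs in a common block, with at least one link per block;
- a *charge*
$$\chi(z)=\sum\phi_{uv}(z_v-z_u)+\sum w_{uv}\mathbf 1[z_v>z_u].$$

The first sum is over pairs in a common block, with functions $\phi_{uv}:\{-D,\dots,D\}\to\mathbb Z$. The second is over the order conditions, with integers $w_{uv}\ge0$.

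Round $k$ of a sequence $z$ is *legal* if $z(k)$ satisfies the local and order conditions and $z(k),z(k+1)$ satisfy the links.

**Lemma V.1.** *From a difference program one can construct an integer $c_0$ and a live P-TEG with integer bounds, $s$ components and two transitions per variable, such that:*

*(a) every integer run determines a sequence $z$ such that each round with $c(k)\le c_0$ is legal and has $c(k)=c_0+\chi(z(k))$;*

*(b) every sequence with $z(k+d)=z(k)$ and only legal rounds yields a $d$-periodic run of period $3D$ with $c(k)=c_0+\chi(z(k))$.*

*The construction takes time polynomial in the size of the program written in unary.*

*Proof.* Introduce transitions $v^-,v^+$ for each variable, and put $z_v(k)=x_{v^-}(k)-3Dk$. There are three groups of places.

*Structural places* have window $[0,\infty]$. For all $u,v$ in a common block, including $u=v$, add an unmarked place $u^-\to v^+$ and a marked place $v^+\to u^-$. For each order condition, add an unmarked place $u^-\to v^-$.

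*Guards* are the unmarked places $v^-\to v^+$ with window $[D,D]$ and, for each link, the marked place $u^-\to v^-$ with window $[3D,3D]$.

Consider a round in which no guard is late. The links and order conditions hold. The sojourn time in an unmarked place $u^-\to v^+$ is $D+z_v-z_u$. Since this is non-negative for every ordered pair in a block, $|z_v-z_u|\le D$ within blocks.

*Charge places* are unmarked. In a round without late guards, and for integer $-D\le\theta<D$, they behave as follows.

| Place | Window | Late if and only if |
|---|---|---|
| $u^-\to v^+$, common block | $[0,D+\theta]$ | $z_v-z_u>\theta$ |
| $v^-\to u^+$, common block | $[0,D-\theta-1]$ | $z_v-z_u\le\theta$ |
| $u^-\to v^-$, order condition | $[0,0]$ | $z_v>z_u$ |

Up to an additive constant, every integer function of $z_v-z_u$ on $\{-D,\dots,D\}$ is a sum of indicators of the first two kinds: use one for each unit of upward or downward jump. Put $M=1+\sum\max|\phi_{uv}|$. We can thus choose charge places so that a round without late guards costs
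$$c_0+\chi(z)+M\cdot\#\{\text{violated conditions }z_v-z_u\in Z_{uv}\}$$
for some constant $c_0$. Finally, take $|c_0|+1$ parallel copies of each guard.

A round with a late guard costs more than $c_0$. So does a round with a violated local condition, because $\chi+M\ge1$. This proves (a).

For (b), set $x_{v^-}(k)=z_v(k)+3Dk$ and $x_{v^+}(k)=x_{v^-}(k)+D$. As each block has a link, $z_u(k+1)-z_v(k)\ge-2D$ within a block. This gives monotonicity and the lower bounds of the marked structural places. All other lower bounds follow from legality, and no guard is late.

The components are the blocks. Unmarked places lead from a minus transition either to a plus transition or to a minus transition of the next block, so the net is live. ∎

Local conditions can express any finite *table*. Suppose that, within a block, the vector with entries $y_i=z_{v_i}-z_o$ must equal one of the rows $a^1,\dots,a^R$. Choose an integer $E$ larger than all $|a^\ell_i|$, add a *selector* $\sigma$ to the block, and require
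$$|y_i|<E,\qquad z_\sigma-z_o\in\{2E\ell\mid 1\le\ell\le R\},\qquad z_\sigma-z_{v_i}\in\{2E\ell-a_i^\ell\mid1\le\ell\le R\}.$$
If $z_\sigma-z_o=2E\ell$, the last condition reads $2E(\ell-\ell')=y_i-a_i^{\ell'}$ for some $\ell'$. The right-hand side has absolute value less than $2E$, so $\ell'=\ell$ and $y=a^\ell$.

Conversely, every row is permitted when $D\ge2E(R+1)$, and we always choose $D$ in this way. Any integer function of the selected row is a function of $z_\sigma-z_o$, and can be included in the charge.

In both reductions, $\chi\ge-1$ on legal rounds. A *certificate of length $\ell\ge1$* is a sequence whose rounds $0,\dots,\ell$ are legal with $\chi\le0$, and which has $\chi=-1$ in rounds $0$ and $\ell$.

**Lemma V.2.** *Suppose that $\chi\ge-1$ on legal rounds. If $\rho_d<c_0$, then there is a certificate of length less than $2d$.*

*Proof.* Round down an optimal $d$-periodic run. By Remark 1, the resulting integer run satisfies $\sum_{k<2d}(c(k)-c_0)\le-2$. By Lemma V.1(a), each term is either at least 1, or equals $\chi\in\{0,-1\}$ in a legal round.

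If every two successive terms equal to $-1$ were separated by a positive term, the sum would be at least $-1$. Hence two of them are not so separated, and they delimit a certificate. ∎

### B. Hardness results

**Theorem V.3.** *For P-TEGs with rational bounds and at most two components, deciding whether $\rho<\rho_1$ is PSPACE-complete. It is PSPACE-hard already for one component.*

*Proof.* Membership follows from Theorem IV.1 and Remark 2.

For hardness, fix a deterministic polynomial-space Turing machine for a PSPACE-complete language. We may assume that it has a unique accepting configuration, different from the initial one, and that halting configurations are their own successors. Write configurations as words $w_1\cdots w_N$. The $i$th letter of the successor is a function $F_i(w_{i-1},w_i,w_{i+1})$, with missing neighbors omitted at the ends. These functions fix the blank word without a head.

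Use one block, with an origin $o$ linked to itself. The other variables represent, relative to $z_o$, the letters $w_i$, the next letters $w_i'$, and one flag. Links impose $w_i(k+1)=w_i'(k)$. For each $i$, a table of constant size requires one of the following:

- the flag is 0 and $w'_i=F_i(w_{i-1},w_i,w_{i+1})$;
- the flag is 1, $w_i$ is the $i$th letter of the accepting configuration, and $w_i'$ is that of the initial configuration.

Let $\chi=-\mathbf 1[\text{the flag is }1]$, and apply Lemma V.1.

The blank word gives a constant legal sequence with $\chi=0$, and there is no certificate of length 1. Hence $\rho_1=c_0$ by Lemmas V.1(b) and V.2.

If the machine accepts, repeating its computation gives a periodic run of rate less than $c_0$. Otherwise there is no certificate, so $\rho=\inf_d\rho_d=c_0$. ∎

With three components, the delays between components can store unbounded integers.

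**Theorem V.4.** *For P-TEGs with integer bounds, three components and 54 transitions, it is undecidable whether $\rho<\rho_1$. Consequently, on this class:*

*(i) no algorithm outputs $\rho$ as a fraction;*

*(ii) no computable function of the net bounds the denominator of $\rho$;*

*(iii) no computable function of the net bounds the least $d$ with $\rho_d<\rho_1$, when such a $d$ exists.*

*Proof.* Consider functions $g:\mathbb N\to\mathbb N$ specified by a modulus $N$ and pairs of coprime positive integers $\alpha_r,\beta_r$, with
$$g(\nu)=\frac{\alpha_r}{\beta_r}\,\nu\qquad\text{for }\nu\equiv r\pmod N.$$
Conway [10] proved that it is undecidable, given such a $g$ and $\nu_0\in\mathbb N$, whether the orbit $\nu_0,g(\nu_0),g(g(\nu_0)),\dots$ contains 1. We reduce from this problem.

*Step 1: three agents.* Three finite-state agents occupy integer positions. A *move* of an agent specifies its current state, its next state, a displacement, and a signal for each neighbor. Signals are non-negative integers, with 0 meaning silence.

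A round is *valid* if each agent makes a move from its current state and, with positions taken at the start of the round:

- the positions satisfy $\pi_1\le\pi_2\le\pi_3$;
- neighbors send each other equal signals;
- neighbors that send non-zero signals occupy the same position.

Agent 1 has one state, never changes position, and may signal 0 or 1.

The states of agent 3 are the integers $0$, $-2$, $2\nu_0$ and all $\alpha_r-\beta_r$. Each state $v$ has its own positive code $\langle v\rangle$. In state $v$, the agent may stay silent, move by $v$ and keep its state. Alternatively, it may signal any $\langle v'\rangle$, move by $v'$ and enter state $v'$.

Agent 2 has the following moves, with subscripts taken modulo $N$.

| Move | State | Next state | Displacement | Signal to 1 | Signal to 3 |
|---|---|---|---|---|---|
| 0 | Idle | Idle | $0$ | 0 | 0 |
| 1 | Start | $T_{\nu_0}$ | $2\nu_0$ | 1 | $\langle2\nu_0\rangle$ |
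| 2 | $T_r$ | Start | $-2$ | 0 | $\langle-2\rangle$ |
| 3 | $T_r$ | $L_r$ | $-2\beta_r$ | 0 | $\langle\alpha_r-\beta_r\rangle$ |
| 4 | $L_r$ | $L_r$ | $-2\beta_r$ | 0 | 0 |
| 5 | $L_r$ | $R_{r,\alpha_r}$ or $T_{\alpha_r}$ | $2\alpha_r$ | 1 | 0 |
| 6 | $R_{r,j}$ | $R_{r,j+\alpha_r}$ or $T_{j+\alpha_r}$ | $2\alpha_r$ | 0 | 0 |

*Step 2: the agents iterate $g$.* Consider a sequence of at least two valid rounds that begins and ends with move 1. Initially all agents are at the same position, which we call 0. After the first round, agents 2 and 3 are at $2\nu_0$, and agent 2 is in state $T_{\nu_0}$.

Suppose that both are at $2\nu$ and that agent 2 is in state $T_r$ with $\nu\equiv r$. If it makes move 2, it must next make move 1, which requires $\nu=1$.

If it makes move 3, it takes $\ell\ge1$ steps to the left, followed by $\ell'\ge1$ steps to the right, before it is again in a state $T$. Move 5 requires contact with agent 1, so $\nu=\beta_r\ell$. Meanwhile, agent 3 moves by $\alpha_r-\beta_r$ in every round. Every move from a state $T$ requires contact with agent 3, so
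$$2\alpha_r\ell'=2\beta_r\ell+(\alpha_r-\beta_r)(\ell+\ell').$$
This simplifies to $\ell'=\ell$. Both agents are therefore at $2\alpha_r\ell=2g(\nu)$, and agent 2 is in state $T_{g(\nu)}$. By induction, move 1 can recur only if the orbit contains 1.

Conversely, suppose that the orbit contains 1. The moves just described can be carried out, since coprimality and $g(\nu)\in\mathbb N$ imply $\beta_r\mid\nu$. They respect the order of the agents: $\pi_2\ge0$, and $\pi_3-\pi_2$ grows by $\alpha_r+\beta_r$ for $\ell$ rounds and then shrinks by the same amount for $\ell$ rounds. Once $\nu=1$, move 2 returns agents 2 and 3 to position 0. We obtain a periodic sequence of valid rounds containing move 1.

*Step 3: the difference program.* Each agent gets one block. In this step we identify variables with their values. A block contains the position $o$ and the variables
$$o'=o+\text{displacement},\qquad e=o+\text{state},\qquad e'=o'+\text{next state},$$
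where states are coded as integers. The links $o(k+1)=o'(k)$ and $e(k+1)=e'(k)$ update the position and the state.

Consider two neighbors at positions $o_{\rm L}$ and $o_{\rm R}$, sending each other signals $\mu$ and $\mu'$, respectively. Give the left block the variables $u_i$ and the right block the variables $v_i$, where
$$\begin{aligned}
u_1&=o_{\rm L}+\mu,&u_2&=o_{\rm L}-\mu,&u_3&=o_{\rm L}-\mathbf 1[\mu=0],\\
v_1&=o_{\rm R}+\mu',&v_2&=o_{\rm R}-\mu',&v_3&=o_{\rm R}+\mathbf 1[\mu'=0].
\end{aligned}$$
One table per agent, with one row per move, enforces all these definitions. Including selectors, there are $8+11+8=27$ variables.

The order conditions $u_i\le v_i$, $i=1,2,3$, are together equivalent to $h:=o_{\rm R}-o_{\rm L}\ge|\mu-\mu'|$. Under them, the quantity
$$\psi=2\cdot\mathbf 1[v_3>u_3]-\mathbf 1[\mu=0]-\mathbf 1[\mu'=0]$$
equals 0 if both agents are silent, 1 if exactly one is, and $2\cdot\mathbf 1[h>0]$ if neither is. Since $h=0$ forces $\mu=\mu'$, we have $\psi=0$ exactly when this pair obeys the rules of a valid round.

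With $\psi_{12},\psi_{23}$ denoting this quantity for the two pairs, set
$$\chi=2\psi_{12}+2\psi_{23}-\mathbf 1[\text{agent 2 makes move 1}].$$
Then $\chi\ge-1$ on legal rounds. The valid rounds are precisely the legal rounds with $\chi\le0$, and among them $\chi=-1$ marks move 1.

*Step 4: conclusion.* Lemma V.1 gives a P-TEG with three components and 54 transitions. Keeping all agents silent at position 0, with agent 2 idle and agent 3 in state 0, is a constant legal sequence with $\chi=0$. Move 1 cannot occur twice in succession, so no certificate has length 1. Thus $\rho_1=c_0$.

If the orbit contains 1, Step 2 and Lemma V.1(b) give $\rho<c_0$. Otherwise there is no certificate, and Lemma V.2 gives $\rho=c_0$. This proves undecidability.

Statements (i) and (iii) follow because every $\rho_d$ is computable. For (ii), a bound $b$ on the denominator would let us identify $\rho$ from an approximation with error less than $1/(2b^2)$. Remark 2 provides such an approximation, contradicting (i). ∎

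**Remark 3.** Parallel places are needed only for the bound of 54 transitions. A place inside a component can be redirected to a new transition, followed by an unmarked place with window $[0,0]$ leading to its old downstream transition. Runs extend to the new net, and restrict to the old one, without increasing their rate. Hence $\rho$, all $\rho_d$ and the number of components are unchanged.

Between components, the four charge places on $(u_3,v_3)$ can use four copies of $v_3$. The structural places parallel to them are redundant.

**Remark 4.** The runs constructed in both reductions have period $3D$, whereas Lemma V.2 applies to every period. The hardness results therefore persist when only periodic runs of one prescribed period are compared.

### C. Example

Let $0<\gamma<1$. Take an unmarked place $t_1\to t_2$ and a marked place $t_2\to t_1$, both with window $[0,\infty]$. Add the following marked self-loops:

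- two at $t_1$ with window $[1,1]$;
- one at $t_2$ with window $[0,1-\gamma]$;
- two at $t_2$ with window $[0,2-\gamma]$.

Put $\Phi(k)=\min\{1,x_2(k)-x_1(k)\}\in[0,1]$. Every run satisfies
$$c(k)\ge\gamma+\Phi(k+1)-\Phi(k).$$
This is clear if $c(k)\ge2$. Otherwise the doubled places are on time. Then $x_1(k+1)=x_1(k)+1$, so $\Phi(k)=x_2(k)-x_1(k)$, and the inequality follows from $x_2(k+1)-x_2(k)\le1-\gamma+c(k)$. Summation gives $\rho\ge\gamma$.

For $\eta\in[\gamma,1]$, the run $x_1(k)=k$, $x_2(k)=k+\lceil k\eta\rceil-k\eta$ has rate $\eta$. It is $d$-periodic when $d\eta\in\mathbb Z$. Since $d\rho_d$ is an integer,
$$\rho=\gamma,\qquad\rho_d=\frac{\lceil d\gamma\rceil}{d}.$$

Thus 1-periodic runs can be worse than optimal by an arbitrary factor, already with two transitions. Rational values of $\gamma$ show that the denominator in Theorem IV.1 can be exponential in the input size. Irrational values show that Theorem III.1 needs rational bounds.

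## VI. Conclusions

By [1], multi-periodic operation cannot eliminate violations if 1-periodic operation cannot. It can, however, make them much rarer. For live P-TEGs with rational bounds and at most one initial token per place, the least violation rate is rational and effectively approximable. It is computable in polynomial space for at most two components. For three components it is not exactly computable, and the first useful value of $d$ has no computable bound.

Our positive results leave the period free. We do not know whether the least rate remains rational when a rational throughput is prescribed.
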